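\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm}

\newcommand{\E}{{\mathbf E}}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Dir}{{\mathcal E}}
\newcommand{\Gen}{{\mathcal L}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\begin{document}

\title{Can weaker or frustrated bonds delay relaxation?\\[1ex]
\large Monotonicity of the Ising spectral gap in the worst external field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T^*(K)$ be the relaxation time of Glauber dynamics for the Ising model
with couplings $K$, maximized over all site-dependent external fields.
We show that on every finite graph, $T^*(K)\le T^*(J)$ whenever
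$|K_{xy}|\le J_{xy}$ for all $x,y$.  Thus, in the worst field, the relaxation
time of a ferromagnet is monotone in each coupling and in the temperature,
and no choice of signs makes the system slower than the ferromagnet.  The same
comparison holds for block dynamics and for entropy inequalities.  It comes from
writing an arbitrary Ising measure as a mixture of unfrustrated ones, all of which
give the same mean to a prescribed function.

Peres conjectured monotonicity at zero field.  We do not settle that form of the
question, but we prove that if $2|K|\le J$, then $T^*(K)$ is at most twice the square
of the zero-field relaxation time for $J$, whatever the size of the graph.
We also deduce that the relaxation time in a box of the square lattice is polynomial,
for all fields and all nearest-neighbor couplings of at most critical absolute value.
\end{abstract}

\section{Introduction}

Strengthening the interactions in a ferromagnet ought to slow down its dynamics.
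Peres conjectured that for the Ising model with no external field, the relaxation time
of Glauber dynamics is an increasing function of each coupling (see \cite{Nacu} and
\cite[p.\ 299]{LPW}).  Peres and Winkler \cite{PW} made a parallel conjecture for
mixing times of subgraphs.  Nacu \cite{Nacu} settled the case of a cycle, and Kargin
\cite{Ka} treated a change of temperature on the complete graph with equal couplings.
In \cite{PW}, the censoring inequality is used to handle a subgraph which meets the rest of
the graph at a single vertex.  All three arguments depend on the special form of the graph.

In this paper we prove monotonicity on every graph, with no loss in the constant, for the
relaxation time in the {\em worst external field}.  Many of the known upper bounds are in
fact bounds on this quantity (see, e.g., \cite{MS, EKZ, BD}), since an argument that
conditions on part of the configuration creates fields on the remainder.

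The proof also applies to couplings of either sign.  A system with couplings of both signs
is in general not monotone, so censoring, monotone coupling and the usual correlation
inequalities are unavailable for it.  Our result shows that a spectral gap bound obtained
with these tools, provided it is uniform in the field, holds for such a system anyway.

In outline, we prove the following.
\begin{itemize}
\item Weakening couplings of an Ising ferromagnet, or changing their signs, cannot increase
the worst-field relaxation time.  The same is true for block dynamics, and for the worst-field
constants in entropy factorization and in the modified logarithmic Sobolev inequality.
\item Given a function $F$, every Ising measure is a mixture of ferromagnets in external
fields, with some spins relabeled, such that $F$ has the same mean in all of them.
\item The theorem of Lubetzky and Sly \cite{LS}, that the critical Ising model on the square
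lattice has polynomial relaxation time, extends to arbitrary fields and to arbitrary
nearest-neighbor couplings of absolute value at most $\beta_c$.
\item A ferromagnet at {\em zero} field controls all systems whose couplings are at most half
as large in absolute value, in all fields, by a bound that does not involve the number of sites.
\end{itemize}
The worst field can be far from zero (\S\ref{sharp}), so these results do not imply the
zero-field conjectures in their original form.  Precise statements are in \S\ref{results},
along with the application to the square lattice.  The remaining proofs are in
\S\ref{pf-main} and \S\ref{zero}.

\subsection{Terminology}
Let $V$ be a set of $n$ sites, and let $\Omega=\{-1,+1\}^V$ with the coordinate-wise order.
A {\bf coupling} $K_{xy}\in\R$ is attached to each unordered pair of distinct sites, and a
{\bf field} $h_x\in\R$ to each site.  Pairs with $K_{xy}=0$ are the non-edges of the
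underlying graph.  The Ising measure is
$$
\pi_{K,h}(\sigma)=\frac1Z\exp\Big(\sum_{\{x,y\}}K_{xy}\sigma_x\sigma_y+\sum_x h_x\sigma_x\Big).
$$
The letter $J$ is reserved for nonnegative, or {\bf ferromagnetic}, couplings.  Inequalities
such as $|K|\le J$ are meant pair by pair.

It is convenient to allow $h_x=\pm\infty$.  To do so, replace the factor $e^{h_x\sigma_x}$ by
$1+\sigma_x\tanh h_x$, which is proportional to it.  Then $\pi_{K,h}$ is a continuous function
of $K$ and of $h\in[-\infty,\infty]^V$.  A site is {\bf frozen} if its field is infinite, and
{\bf free} otherwise.  Conditioning on a spin is the same as freezing it.

Let $\mu$ be a distribution on $\Omega$.  For $B\subseteq V$, we write $\Var_B f$ for the
conditional variance of $f$ under $\mu$, given the spins outside $B$.  We will often use the formula
\begin{equation}\label{min}
\E_\mu \Var_B f=\min_g\ \E_\mu (f-g)^2 ,
\end{equation}
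where $g$ ranges over functions that do not depend on the spins in $B$.  One may restrict $g$ to
take values in $[\min f,\max f]$.  Hence (\ref{min}) is a continuous and concave function of $\mu$.

In {\bf Glauber dynamics}, each spin is resampled at rate 1 from its conditional distribution
given the others.  The generator is $\Gen=\sum_x(P_x-I)$, where $P_x$ is conditional expectation
given the spins other than $\sigma_x$.  The Dirichlet form is
$$
\Dir_\mu(f)=\sum_{x\in V}\E_\mu\Var_{\{x\}}f .
$$
The {\bf relaxation time} $T(K,h)$, or inverse spectral gap, is the least $T$ such that
$\Var_\mu f\le T\,\Dir_\mu(f)$ for all $f$, where $\mu=\pi_{K,h}$.  The {\bf worst-field
relaxation time} is
$$
T^*(K)=\sup_{h\in\R^V}T(K,h).
$$
This is finite by (\ref{min}), since the product measure $\pi_{0,h}$ has relaxation time 1 and the
ratio $\pi_{K,h}/\pi_{0,h}$ is bounded above and below uniformly in $h$.

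In {\bf block dynamics}, each set $B$ is resampled at some rate $r_B\ge0$, and the Dirichlet
form is $\sum_B r_B\,\E_\mu\Var_Bf$.  We assume that the blocks of positive rate cover $V$.

\subsection{Main results}\label{results}

\begin{theorem}\label{main}
If $|K|\le J$, then $T^*(K)\le T^*(J)$.  In particular, for ferromagnets $T^*(J)$ is a
nondecreasing function of each coupling, and $T^*(\beta J)$ is nondecreasing in $\beta\ge0$.
The same statements hold for block dynamics with any fixed blocks and rates.
\end{theorem}

The proof, in \S\ref{pf-main}, applies equally to entropy inequalities (Theorem~\ref{general}).

Next we compare with the ferromagnet at zero field.  Let $\chi(J)$ be the largest eigenvalue of
the covariance matrix of the spins under $\pi_{J,0}$.  Clearly $\chi(J)\le n$.  Also
$\chi(J)\le T(J,0)$, because the function $\sum_x k_x\sigma_x$ has Dirichlet form at most $\sum_xk_x^2$.

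\begin{theorem}\label{double}
If $2|K|\le J$, then
$$
T^*(K)\ \le\ 2\,\chi(J)\,T(J,0)\ \le\ 2\,T(J,0)^2 .
$$
\end{theorem}

For the first inequality, the factor 2 in the hypothesis is best possible, even if $2\chi(J)$ is
replaced by an arbitrary function of $n$ (Proposition~\ref{path}).  One step in the proof is an exact
monotonicity statement at zero field, for integrated autocorrelations of nonnegative linear combinations
of the spins (Theorem~\ref{auto}).

The following application shows how Theorem~\ref{main} carries an argument based on correlation
inequalities over to systems which do not satisfy them.  Let $\beta_c=\frac12\log(1+\sqrt2)$.

\begin{theorem}\label{planar}
There is an absolute constant $C$ with the following property.  Let $V=\{1,\dots,L\}^2$ with $L\ge2$.
Suppose that $|K_{xy}|\le\beta_c$ for nearest neighbors, and $K_{xy}=0$ for all other pairs.
Then $T(K,h)\le L^C$ for every $h\in\R^V$.
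\end{theorem}

The recursion in the proof follows \cite{LS}.  We use two published results, in addition to the
standard facts about the random-cluster representation that can be found in \cite{Gr}.
\begin{enumerate}
\item (Ding, Song and Sun \cite{DSS}.)  For any ferromagnetic couplings $J$, any $h\in\R^V$ and any
sites $a,b$, the covariance of $\sigma_a$ and $\sigma_b$ under $\pi_{J,h}$ is at most their covariance
under $\pi_{J,0}$.
\item (Duminil-Copin, Hongler and Nolin \cite{DHN}.)  In the critical planar random-cluster model with
$q=2$, the probability of an open crossing of a rectangle is at most $1-c$, for all boundary conditions.
Here $c>0$ depends only on upper and lower bounds for the aspect ratio.
\end{enumerate}

\begin{proof}[\bf Proof of Theorem \ref{planar}]
For a rectangle $R$, let $T^*(R)$ be the worst-field relaxation time when all nearest-neighbor couplings
in $R$ equal $\beta_c$.  By Theorem~\ref{main}, it suffices to bound this quantity.  Suppose that $R$ has
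$\ell\ge12$ rows and at most $\ell$ columns, and fix a field.  Let $A$ consist of the bottom
$\lceil \ell/3\rceil$ rows and $B$ of the top $\lceil \ell/3\rceil$ rows.  Write $p(\alpha,\eta)$ for the
probability that $\sigma_A=\alpha$ and $\sigma_B=\eta$.  With $+$ and $-$ denoting constant
configurations, define $\kappa$ by
$$
e^{4\kappa}=\frac{p(+,+)\,p(-,-)}{p(+,-)\,p(-,+)}\,.
$$

We first bound $\kappa$.  Conditioning on $\sigma$ being constant on $A$ and constant on $B$ gives a
ferromagnet in which $A$ and $B$ are contracted to sites $a$ and $b$.  The joint distribution of these two
spins is proportional to $\exp(\kappa\sigma_a\sigma_b+h'\sigma_a+h''\sigma_b)$ for some $h',h''$.  If we
subtract $h'$ and $h''$ from the fields at $a$ and $b$, their covariance becomes $\tanh\kappa$.  By the
first result above, $\tanh\kappa$ is at most the zero-field correlation of $\sigma_a$ and $\sigma_b$.
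That correlation is the random-cluster probability of a crossing from $A$ to $B$, with each of the two
sets wired.  It only increases if $R$ is widened to $\ell$ columns, so by the second result it is bounded
away from 1.  Thus $\kappa\le\kappa_0$ for an absolute constant $\kappa_0$.

The FKG lattice condition passes to marginals \cite{KR}, so it holds for $p$.  Consequently
$$
\frac{p(\alpha,\eta)\,p(-,-)}{p(\alpha,-)\,p(-,\eta)}
$$
is increasing in both $\alpha$ and $\eta$, and lies between 1 and $e^{4\kappa}$.  It follows that
$p(\alpha,\eta)p(\alpha',\eta')\ge\delta\,p(\alpha,\eta')p(\alpha',\eta)$ for all arguments, where
$\delta=e^{-8\kappa_0}$.  Summing over $\alpha'$ and $\eta'$ shows that $p$ is at least $\delta$ times the
product of its marginals.  So $p$ is a mixture of that product, with weight $\delta$, and another
distribution with the same marginals.  The correlation between any function of $\sigma_A$ and any function
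of $\sigma_B$ is therefore at most $1-\delta$.

Let $f$ have mean zero, and put $g=\E(f\mid\sigma_A)$, $g'=\E(f\mid\sigma_B)$ and $N=\E g^2+\E g'^2$.  Then
$$
N^2=\big(\E f(g+g')\big)^2\le \E f^2\cdot\E(g+g')^2\le \E f^2\cdot(2-\delta)N ,
$$
so that
$$
\delta\Var f\le 2\,\E f^2-N=\E\Var_{R\setminus A}f+\E\Var_{R\setminus B}f .
$$
Given $\sigma_A$, the spins in $R\setminus A$ form a ferromagnet in some field, and likewise for $B$.
The two rectangles are congruent, so $T^*(R)\le(2/\delta)\,T^*(R\setminus A)$.  The area of $R\setminus A$
is at most $2/3$ that of $R$.  Starting from $V$ and always cutting the longer side, we reach a rectangle
of bounded size after $O(\log L)$ steps.
\end{proof}

\section{Proof of the comparison theorem (Theorem~\ref{main})}\label{pf-main}

Our method is a form of localization, as in Lov\'asz and Simonovits \cite{LoSi}: a measure is split into
simpler ones without changing the mean of a test function.  Fradelizi and Gu\'edon \cite{FG} recast
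localization as the determination of extreme points, and we follow their formulation.  For the Ising model,
Eldan, Koehler and Zeitouni \cite{EKZ} used mean-preserving tilts to reduce the interaction matrix to rank
one; see also \cite{CE} for linear tilts in general.  Here we tilt two spins at a time.  This changes only
one coupling, and the direction of the change is known.

\begin{lemma}\label{tilt}
Let $\mu=\pi_{K,h}$ and let $u\ne v$ be free sites.  Suppose that $\varphi=a+b\sigma_u+c\sigma_v$ is
positive and $\E_\mu\varphi=1$.  Then $\varphi\mu=\pi_{K',h'}$ for some $h'$, where $K'$ agrees with $K$
except that $K'_{uv}=K_{uv}+\kappa$, and
$$
e^{4\kappa}=\frac{a^2-(b+c)^2}{a^2-(b-c)^2}\,.
$$
In particular, $\kappa$ has the sign of $-bc$.
\end{lemma}

\begin{proof}
The function $\log\varphi$ is a linear combination of $1$, $\sigma_u$, $\sigma_v$ and $\sigma_u\sigma_v$.
The last coefficient is
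$\frac14\log\big[\varphi(+,+)\varphi(-,-)/(\varphi(+,-)\varphi(-,+))\big]$, which is $\kappa$.
In the displayed fraction, the numerator minus the denominator equals $-4bc$.
\end{proof}

For $s\in\{-1,+1\}^V$, let $J^s_{xy}=s_xs_yJ_{xy}$.  The map $\sigma\mapsto(s_x\sigma_x)_{x\in V}$, which we
call a {\bf relabeling}, carries $\pi_{J^s,h}$ to the ferromagnet with couplings $J$ and fields $s_xh_x$.

\begin{theorem}\label{decomp}
Let $|K|\le J$, let $h\in\R^V$, and let $F:\Omega\to\R$ be any function.  Then $\pi_{K,h}$ is a finite convex
combination of measures $\pi_{J^s,g}$, with $s\in\{-1,+1\}^V$ and $g\in[-\infty,\infty]^V$, under each of which
$F$ has the same mean as under $\pi_{K,h}$.
\end{theorem}

\begin{proof}
Let $m$ be the mean of $F$ under $\pi_{K,h}$, and let $\M$ be the set of all measures $\pi_{K',g}$, with
$|K'|\le J$ and $g\in[-\infty,\infty]^V$, under which $F$ has mean $m$.  This is a compact subset of $\R^\Omega$.
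Its convex hull is therefore compact, the extreme points of the hull belong to $\M$, and every member of $\M$ is a
finite convex combination of them.  So it suffices to show that each extreme point $\mu=\pi_{K',g}$ has the
required form.

Put $c_x=\Cov_\mu(\sigma_x,F)$.  If $c_x=0$ at a free site $x$, then $F$ has mean $m$ under both of the
measures $\mu(\,\cdot\mid\sigma_x=\pm1)$.  These are distinct members of $\M$, and $\mu$ is a nontrivial mixture
of them, which is impossible.  Thus $c_x\ne0$ at every free site.  Let $s_x$ be the sign of $c_x$ at free sites,
and let $s_x=1$ at frozen ones.

We claim that $K'_{uv}=s_us_vJ_{uv}$ for all free sites $u\ne v$.  Suppose not, and define
$$
\psi=c_v(\sigma_u-\E_\mu\sigma_u)-c_u(\sigma_v-\E_\mu\sigma_v),\qquad \mu^{\pm}=(1\pm\ep\psi)\,\mu ,
$$
for a small $\ep>0$.  We have $\E_\mu\psi=0$ and $\E_\mu\psi F=c_vc_u-c_uc_v=0$.  Hence $\mu^+$ and $\mu^-$ are
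probability measures under which $F$ has mean $m$.  By Lemma~\ref{tilt}, they are Ising measures whose couplings
agree with $K'$ except on the pair $\{u,v\}$.  For {\em both} of them, the change in that coupling has the sign of
$\ep^2c_uc_v$, which is $s_us_v$, and it tends to 0 with $\ep$.  By assumption $K'_{uv}$ is not at the endpoint
$s_us_vJ_{uv}$ of the interval $[-J_{uv},J_{uv}]$, so it can move a little in that direction.  Thus
$\mu^\pm\in\M$ when $\ep$ is small.  Since $\mu^+\ne\mu^-$ and $\mu=\frac12(\mu^++\mu^-)$, this contradicts
extremality and proves the claim.

Finally, a coupling at a frozen site contributes to the exponent either a constant or a multiple of one free spin.
It can therefore be reset to $J^s_{xy}$ without changing $\mu$, by adjusting the fields at the free sites.
\end{proof}

Now let $\Phi$ be a real function on an interval $I$.  We consider inequalities of the form
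\begin{equation}\label{phi}
\E_\mu\Phi(F)-\Phi(\E_\mu F)\le D(\mu,F)\qquad\mbox{for all }F:\Omega\to I .
\end{equation}
Call $D$ {\bf admissible} if $D(\mu,F)$ is continuous and concave in the distribution $\mu$, and is unchanged when
the same relabeling is applied to $\mu$ and $F$.

\begin{theorem}\label{general}
Let $D$ be admissible.  If {\rm(\ref{phi})} holds for $\mu=\pi_{J,h}$ for every $h\in\R^V$, then it holds for
$\mu=\pi_{K,h}$ for every $h\in\R^V$ and every $K$ with $|K|\le J$.
\end{theorem}

\begin{proof}
By continuity and relabeling, (\ref{phi}) holds for all the measures $\pi_{J^s,g}$, including those with frozen
sites.  Given $F$, write $\mu=\pi_{K,h}=\sum_i\alpha_i\mu_i$ as in Theorem~\ref{decomp}.  Since
$\E_{\mu_i}F=\E_\mu F$ for each $i$,
\begin{align*}
\E_\mu\Phi(F)-\Phi(\E_\mu F)&=\sum_i\alpha_i\big(\E_{\mu_i}\Phi(F)-\Phi(\E_{\mu_i}F)\big)\\
&\le\sum_i\alpha_iD(\mu_i,F)\le D(\mu,F),
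\end{align*}
where the last step uses concavity.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Take $\Phi(t)=t^2$ and $D(\mu,F)=T\sum_Br_B\,\E_\mu\Var_BF$, where $T$ is the worst-field relaxation time of the
given block dynamics for the couplings $J$.  By (\ref{min}), $D$ is admissible, so Theorem~\ref{general} applies.
\end{proof}

Taking $\Phi(t)=t\log t$ on $(0,\infty)$ turns the left side of (\ref{phi}) into the entropy of $F$.  Any positive
multiple of each of the following functionals is admissible.  We write $\sigma\sim\tau$ for unordered pairs of
configurations that differ at one site.
\begin{itemize}
\item {\em Block factorization of entropy:}
$\sum_Br_B\min_g\E_\mu\big(F\log(F/g)-F+g\big)$, where $g>0$ does not depend on the spins in $B$.
The minimum is the expected conditional entropy of $F$ in $B$.
\item {\em The modified logarithmic Sobolev inequality:}
$$
\sum_{\sigma\sim\tau}\frac{\mu(\sigma)\mu(\tau)}{\mu(\sigma)+\mu(\tau)}
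\big(F(\sigma)-F(\tau)\big)\log\frac{F(\sigma)}{F(\tau)}\,.
$$
Here we use concavity of the harmonic mean.
\item {\em The logarithmic Sobolev inequality for the discrete gradient:}
$$
\sum_{\sigma\sim\tau}\big(\mu(\sigma)+\mu(\tau)\big)\big(\sqrt{F(\sigma)}-\sqrt{F(\tau)}\big)^2 .
$$
\end{itemize}
So in each case the worst-field constant for $K$ is at most that for $J$.  For instance, the bounds of Bauerschmidt
and Dagallier \cite{BD} in terms of the ferromagnetic susceptibility are uniform in the field, and therefore pass
unchanged to all $K$ with $|K|\le J$.

\section{Comparison with zero field}\label{zero}

The mixture in Theorem~\ref{decomp} involves nonzero fields even when $h=0$, so a different argument is needed at
zero field.  Let $S=\sum_xk_x\sigma_x$ with all $k_x\ge0$.  For $z\ge0$, put
$$
A_z(J)=\int_0^\infty e^{-zt}\,\E\big[S(X_0)S(X_t)\big]\,dt ,
$$
where $X_t$ is the stationary Glauber dynamics for $\pi_{J,0}$.

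\begin{theorem}\label{auto}
For ferromagnets at zero field, and for every $z\ge0$, the quantity $A_z(J)$ is a nondecreasing function of each coupling.
\end{theorem}

The proof combines Ginibre's duplication of the system \cite{Gi}, the two-replica clusters of Chayes, Machta and
Redner \cite{CMR}, and the two-point rearrangement of Baernstein and Taylor \cite{BT}.  Its last step is the
positive correlation at a single site that also underlies the censoring inequality \cite{PW}.

Fix sites $u\ne v$.  Let $\sigma$ and $\xi$ be independent samples from $\pi_{J,0}$.  Independently, {\bf mark} each
pair $\{x,y\}$ with probability $1-e^{-4J_{xy}}$.  A pair is {\bf open} if it is marked, $\sigma_x=\sigma_y$ and
$\xi_x=\xi_y$.  Let $\omega$ be the set of open pairs, and let $C_y$ be the connected component of $y$ in $\omega$.
Both $\sigma$ and $\xi$ are constant on $C_y$.  Write $\theta_y\sigma$ for $\sigma$ with the spins in $C_y$ reversed.
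On the event $\xi_u\ne\xi_v$, define the {\bf rearrangement} of a function $\varphi:\Omega\to\R$ by
$$
\varphi^*(\sigma)=\begin{cases}
\max\{\varphi(\theta_u\sigma),\varphi(\theta_v\sigma)\}&\mbox{if }\sigma_u=\sigma_v=+1,\\
\min\{\varphi(\theta_u\sigma),\varphi(\theta_v\sigma)\}&\mbox{if }\sigma_u=\sigma_v=-1,\\
\varphi(\sigma)&\mbox{if }\sigma_u\ne\sigma_v .
\end{cases}
$$
Note that $\varphi^*$ depends on $\xi$ and the marks.  A single spin $\sigma_x$ is its own rearrangement.  Indeed, in
the first case the reversals can only lower $\sigma_x$, in the second they can only raise it, and $x$ lies in at most
one of $C_u$ and $C_v$.

\begin{lemma}\label{twopoint}
For any functions $\varphi$ and $\psi$ of $\sigma$,
$$
\E\big[\varphi\psi;\ \sigma_u\ne\sigma_v,\ \xi_u=\xi_v\big]\le
\E\big[\varphi^*\psi^*;\ \sigma_u=\sigma_v,\ \xi_u\ne\xi_v\big],
$$
with equality if $\varphi=\psi$.
\end{lemma}

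\begin{proof}
The probability of a triple $(\sigma,\xi,\omega)$ is proportional to a product over pairs.  An open pair contributes
$e^{2J_{xy}}-e^{-2J_{xy}}$, provided that $\sigma$ and $\xi$ are both constant on it.  Any other pair contributes
$e^{-2J_{xy}}$ if $\sigma_x\xi_x=\sigma_y\xi_y$, and 1 if not.  So the probability does not change if we keep $\omega$
and reverse both $\sigma$ and $\xi$ on a component of $\omega$.

On the event $\sigma_u\sigma_v\ne\xi_u\xi_v$, the components $C_u$ and $C_v$ are distinct.  Reversals of these two
components partition the event into classes of four equally likely triples, one for each value of $(\sigma_u,\sigma_v)$.
In a given class, let $a,b$ be the values of $\varphi$, and $a',b'$ the values of $\psi$, at the two triples with
$\sigma_u\ne\sigma_v$.  Up to a common factor, the class contributes $aa'+bb'$ to the left side, and
$$
\max\{a,b\}\max\{a',b'\}+\min\{a,b\}\min\{a',b'\}
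$$
to the right side.  The latter is at least as large, and the two agree when $\varphi=\psi$.
\end{proof}

\begin{lemma}\label{decr}
Fix the marks, and fix $\xi$ with $\xi_u\ne\xi_v$.  If $\varphi$ is increasing and does not depend on $\sigma_x$, then
$\varphi^*$ is a decreasing function of $\sigma_x$.
\end{lemma}

\begin{proof}
Let $\sigma\le\tau$ differ only at $x$, so that $\varphi(\sigma)=\varphi(\tau)$.  We must show that
$\varphi^*(\tau)\le\varphi^*(\sigma)$.

Suppose first that $x\notin\{u,v\}$, and let $y\in\{u,v\}$.  If $\sigma_y=+1$, then $C_y$ consists of plus spins and can
only grow when $\sigma$ is replaced by $\tau$.  If $\sigma_y=-1$, then it consists of minus spins and can only shrink.
In both cases $\theta_y\tau\le\theta_y\sigma$ at all sites other than $x$.  Hence
$\varphi(\theta_y\tau)\le\varphi(\theta_y\sigma)$, which gives the result.

If $x\in\{u,v\}$, there are two possibilities.  Either $\tau_u=\tau_v=+1$ and $\sigma_u\ne\sigma_v$, in which case
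$\varphi^*(\tau)\le\varphi(\tau)=\varphi^*(\sigma)$.  Or $\sigma_u=\sigma_v=-1$ and $\tau_u\ne\tau_v$, in which case
$\varphi^*(\sigma)\ge\varphi(\sigma)=\varphi^*(\tau)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{au}]
\end{proof}
\end{document}
```

The source above breaks off at the proof of Theorem 3.1. Replace its last three lines (from `\begin{proof}[\bf Proof of Theorem \ref{au}]` onward) with the following, which completes the paper.

```latex
\begin{proof}[\bf Proof of Theorem \ref{auto}]
We may assume that $z>0$, since the case $z=0$ follows by taking a limit.  By reversibility,
$$
A_z(J)=\E\big[S\,(z-\Gen)^{-1}S\big]=\max_f\big(2\,\E Sf-z\,\E f^2-\Dir_{\pi_{J,0}}(f)\big).
$$
In view of (\ref{min}), this is the maximum of $\E\Psi$, where
$$
\Psi=2Sf-zf^2-\sum_x(f-f_x)^2 ,
$$
over all $f$ and all $f_x$ that do not depend on $\sigma_x$.  From now on we fix the maximizers,
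$f=(z-\Gen)^{-1}S$ and $f_x=P_xf$.  They are increasing, because $S$ is increasing and the dynamics is monotone,
and they satisfy
\begin{equation}\label{euler}
S-zf-\sum_x(f-f_x)=0 .
\end{equation}
For any other couplings $J'$, the mean of this fixed $\Psi$ under $\pi_{J',0}$ is at most $A_z(J')$, with equality at $J$.
Both quantities are defined and smooth for all real couplings.  So their derivatives agree at $J$, and
\begin{align*}
\frac{\partial A_z}{\partial J_{uv}}&=\E\big[(\sigma_u\sigma_v-\xi_u\xi_v)\Psi(\sigma)\big]\\
&=2\,\E\big[\Psi;\ \sigma_u=\sigma_v,\ \xi_u\ne\xi_v\big]-2\,\E\big[\Psi;\ \sigma_u\ne\sigma_v,\ \xi_u=\xi_v\big].
\end{align*}

Let $\widetilde\Psi$ be obtained from $\Psi$ by replacing $f$ and $f_x$ with $f^*$ and $f_x^*$.  When expanded, $\Psi$ is a
linear combination of the squares $f^2$ and $f_x^2$ and the products $\sigma_xf$ and $ff_x$, and the products have
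nonnegative coefficients.  We may therefore apply Lemma~\ref{twopoint}, term by term, to the last expectation.  Since
$\widetilde\Psi=\Psi$ when $\sigma_u\ne\sigma_v$, we obtain
\begin{equation}\label{deriv}
\frac{\partial A_z}{\partial J_{uv}}\ge2\,\E\big[\Psi-\widetilde\Psi;\ \xi_u\ne\xi_v\big].
\end{equation}

At each configuration, $\Psi$ is a concave function of the numbers $f$ and $f_x$, and its partial derivative in $f$
vanishes by (\ref{euler}).  Hence
$$
\widetilde\Psi-\Psi\le2\sum_x(f-f_x)(f_x^*-f_x).
$$
Condition on $\xi$, on the marks, and on all spins of $\sigma$ except $\sigma_x$.  The conditional mean of
$(f-f_x)(f_x^*-f_x)$ is the conditional covariance of $f$ and $f_x^*$.  The first is increasing in $\sigma_x$, and the
second is decreasing by Lemma~\ref{decr}, so this covariance is at most 0.  Thus the right side of (\ref{deriv}) is
nonnegative.
\end{proof}

We now bring in external fields, using the classical fact (see, e.g., \cite{Le}) that they cancel on the set where two
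independent samples disagree.

\begin{lemma}\label{linear}
Let $\mu=\pi_{J/2,h}$ with $h\in[-\infty,\infty]^V$, and let $\zeta=\chi(J)\,T(J,0)$.  For every increasing function $f$,
$$
\sum_{x\ \mathrm{free}}\frac{\Cov_\mu(\sigma_x,f)^2}{\Var_\mu\sigma_x}\le2\zeta\,\Dir_\mu(f).
$$
\end{lemma}

\begin{proof}
Call the left side $Q$.  Put $k_x=\Cov_\mu(\sigma_x,f)/\Var_\mu\sigma_x$ at free sites and $k_x=0$ at frozen ones.
By the FKG inequality, $k_x\ge0$.

For $W\subseteq V$, let $S_W=\sum_{x\in W}k_x\sigma_x$.  Let $\pi_W$ be the zero-field Ising measure on $W$ with the
couplings $J$ restricted to $W$, and let $\Gen_W$ be its generator.  Setting to zero all couplings that are not inside $W$
makes the dynamics on $W$ autonomous.  So Theorem~\ref{auto}, with $z=0$, gives
$$
\E_{\pi_W}\big[S_W(-\Gen_W)^{-1}S_W\big]\le T(J,0)\,\Var_{\pi_{J,0}}S_W\le\zeta\sum_{x\in W}k_x^2 .
$$
By the Cauchy--Schwarz inequality, every function $g$ of the spins in $W$ then satisfies
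\begin{equation}\label{cs}
\big(\E_{\pi_W}S_Wg\big)^2\le\zeta\,\Big(\sum_{x\in W}k_x^2\Big)\,\Dir_{\pi_W}(g).
\end{equation}

Let $\sigma$ and $\xi$ be independent samples from $\mu$, and let $W=\{x:\sigma_x\ne\xi_x\}$.  Let $\nu$ be the conditional
distribution of $\sigma$, given $W$ and the spins outside $W$.  Consider the exponent in the joint weight of $\sigma$ and $\xi$.
The fields on $W$ cancel, as do the couplings between $W$ and its complement, while the couplings inside $W$ are doubled.
Thus $\nu$ is $\pi_W$ on $W$ and is frozen elsewhere.  Using (\ref{cs}) and then Cauchy--Schwarz again,
$$
Q=\E\Big[\sum_xk_x(\sigma_x-\xi_x)f(\sigma)\Big]=2\,\E\big[\E_\nu S_Wf\big]
\le2\Big(\zeta\sum_xk_x^2\,\P(x\in W)\Big)^{1/2}\big(\E\,\Dir_\nu(f)\big)^{1/2}.
$$
Now $\P(x\in W)=\frac12\Var_\mu\sigma_x$, so the sum on the right equals $Q/2$.  The average of $\nu$ is $\mu$, so
$\E\,\Dir_\nu(f)\le\Dir_\mu(f)$ by concavity.  Hence $Q^2\le2\zeta Q\,\Dir_\mu(f)$.
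\end{proof}

To finish, we reveal the spins in a random order, as in the method of spectral independence \cite{ALO, CE}.

\begin{proof}[\bf Proof of Theorem \ref{double}]
By Theorem~\ref{main}, it suffices to show that $T(J/2,h)\le2\zeta$ for every $h\in\R^V$.  Let $\mu=\pi_{J/2,h}$ and let $f$
be increasing.  Sample $\sigma$ from $\mu$ and reveal its spins in an independent, uniformly random order.  Let $\mu_i$ be the
conditional distribution after $i$ spins are revealed; its free sites are the $n-i$ unrevealed ones.

If $x$ is revealed next, the increment of the martingale $\E_{\mu_i}f$ has conditional variance
$\Cov_{\mu_i}(\sigma_x,f)^2/\Var_{\mu_i}\sigma_x$.  By Lemma~\ref{linear},
$$
\Var_\mu f\le\sum_{i=0}^{n-1}\frac{2\zeta}{n-i}\,\E\,\Dir_{\mu_i}(f).
$$
Each site is still free at step $i$ with probability $(n-i)/n$, so $\E\,\Dir_{\mu_i}(f)=\frac{n-i}{n}\Dir_\mu(f)$.
We conclude that $\Var_\mu f\le2\zeta\,\Dir_\mu(f)$ for all increasing $f$.

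The semigroup $e^{t\Gen}$ preserves increasing functions, so the variance of $e^{t\Gen}f$ is $O(e^{-t/\zeta})$ for such $f$.
Every function on $\Omega$ is a difference of two increasing functions, so the same decay holds for all $f$.  Therefore the
spectral gap is at least $1/(2\zeta)$.
\end{proof}

\subsection{The factor of two}\label{sharp}

A path already shows that the worst field can be much slower than zero field, and that the doubling of the couplings in
Theorem~\ref{double} reflects a real effect.

\begin{prop}\label{path}
For every $c\in(0,2)$ there is a fixed path such that, with $J_\beta$ equal to $\beta$ on each of its edges,
$$
T^*(J_\beta)/T(cJ_\beta,0)\to\infty\qquad\mbox{as }\beta\to\infty .
$$
\end{prop}

\begin{proof}
Choose $m$ with $4-2/m>2c$, and take a path of $n=4m$ sites.  Put the field $-\beta/m$ on the first $m$ and the last $m$
sites, and $\beta/m$ on the $2m$ sites in the middle.  The fields sum to zero, so the all-plus and all-minus configurations
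have the same probability $p$.

Let $A$ be the set of configurations whose plus sites form an initial or final segment of length less than $m$, possibly empty.
Consider a configuration outside $A$ that differs from a member of $A$ at one site.  If its plus sites form an initial or final
segment, then that segment has length $m$, and the configuration has probability $pe^{-4\beta}$.  Otherwise it has at least two
edges with unequal spins and at most one plus site in the middle, so its probability is at most $pe^{-(4-2/m)\beta}$.
Since $|A|\le n$, the indicator of $A$ has Dirichlet form at most $n^2pe^{-(4-2/m)\beta}$.  Both $A$ and its complement have
probability at least $p$, so its variance is at least $p/2$.  Hence
$$
T^*(J_\beta)\ge e^{(4-2/m)\beta}/(2n^2).
$$

Now take zero field and coupling $b=c\beta$.  Let $M_x(t)$ be the mean of the spin at $x$, starting from all plus.
At interior sites,
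$$
M_x'=-M_x+\tfrac12\tanh(2b)\,(M_{x-1}+M_{x+1}),
$$
while $M_1'=-M_1+\tanh(b)M_2$, and similarly at the other end.  So $M_x(t)$ is the survival probability of a rate-one random
walk on the path, started at $x$ and subject to killing.  At each step from an endpoint, the walk is killed with probability
$1-\tanh b\ge e^{-2b}$.  It is therefore killed within one unit of time with probability at least $a\,e^{-2b}$, where $a>0$
depends only on $n$.  Under the monotone coupling, the chains from all initial states have coalesced by time $t$, except with
probability at most $\sum_xM_x(t)$.  Thus $T(cJ_\beta,0)\le e^{2c\beta}/a$, and the result follows from the choice of $m$.
\end{proof}

\end{document}
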